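# The Price of Confidence for Acceleration under Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong growth condition with constant $\rho$, stochastic linear coupling minimizes an $L$-smooth convex function to expected error $\epsilon$ with $O(\rho K)$ noisy gradients. Here $K=\sqrt{LR^2/\epsilon}$ and $R$ bounds the initial Euclidean distance to a minimizer. We ask what it costs to reach error $\epsilon$ with probability $1-e^{-\ell}$, on a fixed budget of gradient queries and in unrestricted dimension. For $\rho\ge2$, we prove that no randomized algorithm attains the natural bound $O(\rho(K+\ell))$, even on quadratics: a bound $O(\rho(K+\psi(\ell)))$ requires $\psi(\ell)=\Omega(\ell\ln^2\ell)$. We also show that $\psi(\ell)=\ell^{1+\gamma}$ is attainable for every fixed $\gamma>0$.

## 1 Introduction

When a model fits its training data exactly, the noise in its stochastic gradients fades near a minimizer. The *strong growth* condition (SGC) is one way to quantify this: it bounds the second moment of the stochastic gradient by $\rho$ times the squared norm of the true gradient. Vaswani et al. [2018] showed that acceleration survives such noise. Paul-Dubois-Taine et al. [2019] gave a simpler proof through the linear coupling method of Allen-Zhu and Orecchia [2014]. With the Euclidean regularizer, their Theorem 2.1 bounds the expected error after $T$ queries by $2\rho^2LR^2/(T+1)^2$.

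This rate is optimal in high dimension, but an expectation says little about how often a run fails. Suppose that we want error $\epsilon$ with probability $1-\delta$, and write
$$K=\sqrt{LR^2/\epsilon},\qquad \ell=\ln(1/\delta).$$
Markov's inequality gives a budget of order $\rho K/\sqrt\delta$. In the other direction, an oracle may return zero on all but a $1/\rho$ fraction of the queries. For $\rho\ge 2$ this forces order $\rho K$ queries for accuracy and order $\rho\ell$ queries for confidence. One may hope that the sum of these two costs is enough. The accelerated rate would then hold with failure probability exponentially small in $T/\rho$.

**Main result.** This hope is false, but only narrowly. Let $\rho\ge2$ and $2\le\ell\le T/\rho$. In high dimension, every algorithm with a budget of $T$ gradient queries has, on some quadratic, error
$$\Omega\Big(LR^2\,(\rho/T)^{\,2-\frac1{13}\sqrt{\rho\ell/T}}\Big)$$
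with probability greater than $e^{-\ell}$. Exponentially high confidence therefore lowers the *exponent* of the convergence rate. On the other hand, for each fixed $\gamma>0$, a nested form of linear coupling needs only $O(\rho(K+\ell^{1+\gamma}))$ queries. So, as $T/\rho\to\infty$, the rate $O(\rho^2LR^2/T^2)$ can be guaranteed with probability $1-\exp(-(T/\rho)^\theta)$ if and only if $\theta<1$. We do not determine the best confidence term between $\ell\ln^2\ell$ and $\ell^{1+\gamma}$.

Subsection 1.1 reviews earlier work. Section 2 gives the model, the results and the ideas behind them, and Section 3 contains the proofs. Section 4 lists open questions.

### 1.1 Related Work

Strong growth goes back at least to the analysis of SGD by Schmidt and Le Roux [2013]. The usual routes to high confidence are repetition with robust selection [Nemirovski and Yudin, 1983, Davis et al., 2021] and clipping [Gorbunov et al., 2020]. The bounds in these papers multiply the optimization cost by a factor that grows with $\ell$. Under strong growth, Dvinskikh et al. [2026] use minibatches of size $\widetilde O(\rho)$ to make their tests reliable. Galli et al. [2026] study the trade-off between rate and confidence for SGD under interpolation. We know of no earlier bound under SGC whose accelerated term is free of $\delta$, and of no lower bound exceeding the order $\rho(K+\ell)$.

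The closest work to our lower bound is by Vasin and Gasnikov [2026]. Using potential theory, they show that a deterministic relative error in the gradient rules out the $O(1/T^2)$ rate on quadratics for a restricted class of gradient methods. Lemma 3.2 is a version of this phenomenon, with an explicit instance and no restriction on the algorithm. Our matrix is the shifted Grünwald difference of Meerschaert and Tadjeran [2004], and we hide it by a random rotation as in Carmon et al. [2020]. To pass to unbiased noise, we combine the rare-outcome device from mean estimation [Devroye et al., 2016] with random erasures [Arjevani et al., 2023].

The upper bound uses accelerated proximal steps [Lin et al., 2015], a relative error criterion in the style of Solodov and Svaiter [1999], and inexact oracles [Devolder et al., 2014]. Its inner solver first decreases a regularizer [Allen-Zhu and Hazan, 2016] and then increases it [Allen-Zhu, 2018, Lan et al., 2023]. Recursion over curvature scales appears in Kelner et al. [2022]. Checking a computation at several scales and redoing the parts that fail is familiar from Schulman [1992] and Grossman and Moshkovitz [2016].

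## 2 Algorithm and Results

We first fix the model. We then state the two bounds and explain informally why they hold.

### 2.1 Preliminaries

**Notation and standard assumptions.** All norms are Euclidean. The function $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$ with $\|x^*\|\le R$. We assume $K\ge1$ and $\ell\ge2$. The letters $c$ and $C$ denote positive universal constants.

**Noisy gradient oracle.** A query at $x$ returns $\nabla f(x,u)$, where $u$ is a fresh independent sample. The oracle is unbiased and satisfies the SGC: for all $x$,
$$\mathbb E_u[\nabla f(x,u)]=\nabla f(x),\qquad \mathbb E_u\|\nabla f(x,u)\|^2\le\rho\|\nabla f(x)\|^2. \tag{2.1}$$

**Algorithms.** An algorithm knows $L,R,\rho,\epsilon,\delta$ and sees only the returned vectors. It may be randomized and may query arbitrary points. It has *budget* $T$ if it never makes more than $T$ queries. Let $N=N(K,\ell,\rho)$ be the least budget with which, in every dimension, some algorithm outputs $\hat x$ satisfying
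$$\mathbb P\big(f(\hat x)-f(x^*)>\epsilon\big)\le e^{-\ell}$$
for every function and oracle as above.

**Approximate proximal steps.** We call $x$ a *$\sigma$-step of length $h$ from $v$* if
$$\|x+h\nabla f(x)-v\|\le\sigma h\|\nabla f(x)\|. \tag{2.2}$$
The Moreau envelope $f_h(v)=\min_x\{f(x)+\|x-v\|^2/(2h)\}$ is convex and $(1/h)$-smooth, and $\nabla f_h(x+h\nabla f(x))=\nabla f(x)$ for all $x$.

### 2.2 The Lower Bound and Nested Linear Coupling

Our main theorem limits every algorithm.

**Theorem 2.1.** Let $\rho>1$, $\ell\ge2$ and $T\ge\rho\ell$, and put $\beta=\frac19\sqrt{(\rho-1)\ell/T}$. In every sufficiently large dimension, for every algorithm with budget $T$, there are a convex $L$-smooth quadratic $f$ with $\|x^*\|\le R$ and an oracle satisfying (2.1) such that
$$\mathbb P\left(f(\hat x)-f(x^*)\ge\frac{LR^2}{16000}\Big(\frac\rho T\Big)^{2-\beta}\right)>e^{-\ell}.$$

**Remark 2.2.** The exponent also drops when the noise is bounded. For $2\le\ell\le T$, the same statement holds with the error bound $10^{-3}LR^2\,T^{-2+\ell/(13T)}$ and an unbiased oracle that always satisfies $\|\nabla f(x,u)-\nabla f(x)\|\le\|\nabla f(x)\|$.

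Algorithm 1 nearly matches Theorem 2.1. It uses a robust gradient estimator, Estimate (Lemma 3.3), and a linear coupling routine, Couple (Lemma 3.4). Its parameters depend on an integer $m\ge1$. Let $\kappa$ be the least power of $4$ with $\sqrt\kappa\ge\ell^{1/m}$, and let $\kappa_0$ be the least power of $4$ with $\sqrt{\kappa_0}\ge\max\{2,K/\ell\}$. For $0\le j\le m$, set
$$h_j=\frac{(1+\kappa)^j\kappa_0}{L},\qquad \sigma_j=\frac{10^{-4(m-j)}}2,\qquad \sigma_*=10^{-5}\sigma_0,\qquad n_j=(2b)^{m-j},\qquad t_j=\frac{16bn_0}{n_j}.$$
Here $b=\lceil Cm\sqrt\kappa\rceil$, with $C\ge1$ large enough that one pass through the loop makes at most $b$ recursive calls. Lemma 3.4 shows that such a $C$ exists. We call one pass an *attempt*.

---

**Algorithm 1** Nested Linear Coupling

**Output** the first component of $\mathrm{Step}_m(0)$, where $\mathrm{Step}_j(v)$ is the following procedure.

1. If $n_j$ attempts have already been started at level $j$ during the whole run, halt the run and output $0$.
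2. If $j=0$, set $x\leftarrow\mathrm{Couple}(v,1/L,\kappa_0,\sigma_*)$. Answer each of its requests with the mean of $\lceil\rho/\sigma_*^2\rceil$ oracle calls at the requested point.
3. If $j\ge1$, set $w\leftarrow\mathrm{Couple}(v,h_{j-1},\kappa,2\sigma_{j-1})$. Answer a request at $v'$ with the second component of $\mathrm{Step}_{j-1}(v')$. Then let $x$ be the first component of $\mathrm{Step}_{j-1}(w)$.
4. Set $\hat g\leftarrow\mathrm{Estimate}\big(x,\sigma_0/(8\sqrt\kappa),t_j\big)$.
5. If $\|x+h_j\hat g-v\|\le\frac12\sigma_jh_j\|\hat g\|$, *accept* and return $(x,\hat g)$. Otherwise *reject* and go to line 1.

---

**Theorem 2.3.** For every $\rho\ge1$ and every integer $m\ge1$, Algorithm 1 has error at most $\epsilon$ with probability at least $1-e^{-\ell}$. Its budget is at most
$$(Cm)^m\,\rho\,\big(K+\ell^{1+3/m}\big).$$

Together, the two theorems show that confidence costs only a constant factor over a wide range, and that the two natural costs do not add.

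**Corollary 2.4.** Let $\rho\ge2$.

(a) For $K\ge C$ we have $N\ge c\rho(K+\ell)$. For each $\gamma\in(0,1)$, we have $N\le C_\gamma\rho K$ whenever $\ell\le K^{1-\gamma}$.

(b) For $\ell=K\ge C$ we have $N\ge c\rho K(\ln K/\ln\ln K)^2$.

(c) If $N=O(\rho(K+\psi(\ell)))$ uniformly in $K$ and $\ell$, then $\psi(\ell)=\Omega(\ell\ln^2\ell)$ as $\ell\to\infty$.

### 2.3 Main idea of the analysis

An unbiased oracle can give biased answers most of the time and compensate with a rare large correction. With probability $e^{-O(\ell)}$, no correction occurs in $T$ queries. The SGC allows a relative bias $\alpha\approx\sqrt{\rho\ell/T}$ to be hidden in this way.

Such a bias can rotate the eigenvalues of a Hessian by an angle of order $\alpha$. The classical hard quadratic [Nesterov, 2004] uses the second difference, which reveals one coordinate per query and has curvature $n^{-2}$ at length scale $n$. A symmetric fractional difference of order $2-\beta$ has the larger curvature $n^{-2+\beta}$, but it reveals all coordinates at once. After its eigenvalues are rotated by $O(\beta)$, it again moves forward only one coordinate per query.

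For the upper bound, the useful feature of (2.2) is that one gradient estimate can test it. We build long steps from short ones and test each step. A short step gets a cheap test, since a mistake there only forces us to redo one step at the next level. A long step gets a reliable test, which we can afford because long steps are few.

## 3 Analysis

### 3.1 The lower bound

We begin with the matrices. Coordinates of $\mathbb R^M$ are indexed by $0,\dots,M-1$.

**Lemma 3.1 (One-sided approximation).** Let $0<\alpha\le1$, $0\le\beta\le\alpha/\pi$, $s=2-\beta$, and let $n\ge1$ be an integer. There are real $M\times M$ matrices $A$ and $H$ with $H$ symmetric, a unit vector $y^*$, and index sets $\{0,\dots,M-1\}=J_0\supset\dots\supset J_n$ with the following properties.

1. $\mu I\preceq H\preceq6I$, where $\frac78(2n)^{-s}\le\mu\le2$.
2. $\|(A-H)y\|\le\frac\alpha2\|Hy\|$ for all $y$.
3. If $i<n$ and $y$ vanishes on $J_i$, then $A(y-y^*)$ vanishes on $J_{i+1}$.
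4. The restriction of $y^*$ to $J_n$ has norm at least $2/5$.

*Proof.* The binomial series $(1-z)^s=\sum_{k\ge0}c_kz^k$ converges absolutely for $|z|\le1$. Put $r=1-1/(2n)$ and choose $D\ge2$ such that
$$\zeta:=\sum_{k>D}|c_k|\le\frac\alpha8(1-r)^s.$$
Let $P(z)=\sum_{k\le D}c_kz^k$ and $\mu=P(r)/r$. Then $\frac78(1-r)^s\le\mu\le2$ and $\zeta\le\alpha\mu/2$. Set $M=n(D+2)$ and, with indices taken modulo $M$, define
$$(Ay)_t=\mu y_t-\sum_{k=0}^Dc_k\,y_{t+k-1}.$$

The Fourier vector with frequency $\theta\in[0,2\pi)$ is an eigenvector of $A$ with eigenvalue $\mu-e^{-i\theta}P(e^{i\theta})$. Since $1-e^{i\theta}=2\sin(\theta/2)e^{i(\theta-\pi)/2}$, this eigenvalue is within $\zeta$ of
$$\mu-e^{-i\theta}(1-e^{i\theta})^s=\mu+\big(2\sin(\theta/2)\big)^s\,e^{i\beta(\pi-\theta)/2}.$$
Let $H$ have the same eigenvectors, with eigenvalues $\mu+(2\sin(\theta/2))^s$. These are invariant under $\theta\mapsto2\pi-\theta$, so $H$ is real and symmetric, and property 1 holds. Corresponding eigenvalues of $A$ and $H$ differ by at most
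$$\zeta+\frac{\beta\pi}2\big(2\sin(\theta/2)\big)^s\le\frac\alpha2\Big(\mu+\big(2\sin(\theta/2)\big)^s\Big).$$
Parseval's identity gives property 2.

Let $y^*_t$ be proportional to $r^t$ for $0\le t<M$, and let $J_i=\{i,\dots,M-1-iD\}$. For $t\in J_{i+1}$, the indices $t-1,\dots,t+D-1$ lie in $J_i$ and do not wrap around. Thus $(Ay)_t=0$ if $y$ vanishes on $J_i$. Also, $(Ay^*)_t$ is proportional to $\mu r^t-r^{t-1}P(r)=0$. This proves property 3.

Finally, $J_n=\{n,\dots,2n-1\}$ and $r^{2n}\in[1/4,1/e]$. The squared norm in property 4 is therefore at least $r^{2n}(1-r^{2n})\ge3/16$. □

Next we rotate this instance at random. The unused half of the error allowance erases accidental correlations between a query and the directions that have not yet been revealed.

**Lemma 3.2 (Biased gradients).** Let $\alpha,\beta,n$ be as in Lemma 3.1, and let $d$ be sufficiently large. There is a random pair $(f,\tilde g)$, where $f$ is a convex $L$-smooth quadratic on $\mathbb R^d$ with $\|x^*\|=R$ and
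$$\|\tilde g(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|\quad\text{for all }x, \tag{3.1}$$
such that every deterministic algorithm that evaluates $\tilde g$ at most $n$ times has error at least $10^{-3}LR^2n^{-2+\beta}$ with probability at least $3/4$.

*Proof.* By scaling, take $L=6$ and $R=1$. Let $U\in\mathbb R^{d\times M}$ have uniformly random orthonormal columns $U_t$. Writing $y=U^\top x$, define
$$f(x)=\tfrac12\langle H(y-y^*),y-y^*\rangle+\tfrac12\|x-Uy\|^2.$$
This function is $6$-smooth and $(\mu/2)$-strongly convex, with minimizer $x^*=Uy^*$.

Put $\eta=\alpha\mu/(160\sqrt M)$. Obtain $\hat y$ from $y$ by setting to zero every coordinate with $|y_t|\le\eta\|x\|$. If $\|x-x^*\|<1/3$, let $\tilde g(x)=\nabla f(x)$. Otherwise let
$$\tilde g(x)=UA(\hat y-y^*)+x-U\hat y. \tag{3.2}$$
In the second case,
$$\tilde g(x)-\nabla f(x)=U(A-H)(y-y^*)+U(A-I)(\hat y-y).$$
The first term has norm at most $\frac\alpha2\|H(y-y^*)\|\le\frac\alpha2\|\nabla f(x)\|$. Since $\|A\|\le9$, the second has norm at most $10\eta\sqrt M\|x\|$. We have $\|x\|\le4\|x-x^*\|\le8\|\nabla f(x)\|/\mu$, so (3.1) follows.

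Call $x$ *$i$-blind* if $|\langle U_t,x\rangle|\le\eta\|x\|$ for all $t\in J_i$. For $i\le n$, every $i$-blind point satisfies $\|x-x^*\|\ge1/3$. Indeed, otherwise $\|x\|\le4/3$, and property 4 together with $\eta\sqrt M\le1/80$ gives $\|x-x^*\|\ge\frac25-\frac1{60}>\frac13$.

We may assume that the algorithm makes exactly $n$ queries. Consider an auxiliary run with queries $x_0,\dots,x_{n-1}$ and output $x_n$. In this run, $x_i$ is always answered by (3.2), with $\hat y$ additionally set to zero on $J_i$. By property 3, that answer depends only on $x_i$ and the columns with indices outside $J_{i+1}$. By induction, $x_i$ depends only on the columns with indices outside $J_i$.

Given those columns, each $U_t$ with $t\in J_i$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. By Chebyshev's inequality and a union bound, every $x_i$ is $i$-blind except with probability
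$$\frac{(n+1)M}{\eta^2(d-M)},$$
which is at most $1/4$ for large $d$. When every $x_i$ is $i$-blind, the auxiliary run coincides with the real run, and
$$f(x_n)-f(x^*)\ge\frac\mu4\cdot\frac19\ge\frac7{1152}\,n^{-2+\beta}\ge10^{-3}LR^2n^{-2+\beta}.\qquad\square$$

It remains to present the biased gradient as the usual outcome of an unbiased oracle.

*Proof of Theorem 2.1.* Set
$$p=\frac2{\rho+1},\qquad q=\frac\ell{4T},\qquad\alpha^2=\frac{(\rho-1)q}2,\qquad n=\lfloor4T/\rho\rfloor.$$
Then $q\le p/4$, $\alpha\le1$ and $\beta\le\alpha/\pi$. Draw $(f,\tilde g)$ from Lemma 3.2 and write $e=\nabla f(x)-\tilde g(x)$. Define
$$\nabla f(x,u)=\begin{cases}0&\text{with probability }1-p,\\ \tilde g(x)/p&\text{with probability }p-q,\\ \tilde g(x)/p+e/q&\text{with probability }q.\end{cases}$$
The mean is $\nabla f(x)$. The second moment is
$$\frac{\|\nabla f(x)\|^2}p+\Big(\frac1q-\frac1p\Big)\|e\|^2\le\Big(\frac1p+\frac{\alpha^2}q\Big)\|\nabla f(x)\|^2=\rho\|\nabla f(x)\|^2.$$

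Draw the cases for all $T$ queries in advance. The third case never occurs with probability $(1-q)^T\ge e^{-\ell/2}$. Given this, the expected number of occurrences of the second case is at most $pT\le2T/\rho$. So there are at most $n$ of them with conditional probability at least $1/2$.

Fix such a sequence of cases, and fix the algorithm's random seed. Both are independent of $(f,\tilde g)$. The algorithm is now deterministic and uses at most $n$ values of $\tilde g$, so Lemma 3.2 applies. Altogether, the error is at least $10^{-3}LR^2(4T/\rho)^{-2+\beta}$ with probability at least $\frac38e^{-\ell/2}$. This exceeds $e^{-\ell}$ because $\ell\ge2$. By averaging, the same holds for some fixed pair $(f,\tilde g)$. □

*Proof of Remark 2.2.* Repeat the argument with $p=1$, $\alpha=q=\ell/(4T)$, $\beta=\ell/(13T)$ and $n=T$. Each answer then differs from $\nabla f(x)$ by at most $\|e\|/q\le\|\nabla f(x)\|$. □

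### 3.2 The upper bound

The tests in Algorithm 1 rely on a standard estimator.

**Lemma 3.3 (Robust estimate, see Nemirovski and Yudin [1983]).** For $0<\alpha\le1$ and $t\ge1$, there is a procedure $\mathrm{Estimate}(x,\alpha,t)$ that makes $O(\rho t/\alpha^2)$ queries. With probability at least $1-e^{-t}$, its output is *accurate*, meaning that $\|\hat g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$.

*Proof.* Form $\lceil8t\rceil$ means of $\lceil36\rho/\alpha^2\rceil$ samples each. Each mean is within $r=\alpha\|\nabla f(x)\|/3$ of $\nabla f(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-t}$. Among the balls that are centered at one of the means and contain more than half of them, take a smallest one and return its center. On the good event its radius is at most $2r$, and it contains a mean within $r$ of $\nabla f(x)$. □

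The next lemma says that linear coupling can compute a proximal step from imperfect gradients, without losing a factor $\ln\kappa$. It covers both the unbiased noise at level $0$ and the deterministic errors at higher levels. The procedure and its proof are in Appendix A.

**Lemma 3.4 (Coupling lemma).** Let $\phi$ be convex and $(1/h)$-smooth, let $\kappa\ge4$ be a power of $4$, and let $0<\sigma\le1/200$. Suppose that each request at a point $x$ is answered by $g+e+\xi$, where $g$ and $e$ are determined by the past and, with $G=\|\nabla\phi(x)\|$,
$$\phi(w)\ge\phi(x)+\langle g,w-x\rangle-\tfrac h2\sigma^2G^2\ \text{ for all }w,\qquad\|e\|\le\frac{\sigma G}{\sqrt{2\kappa}}. \tag{3.3}$$
Suppose also that, given the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2G^2$.

Let $q$ minimize $F=\phi+\|\cdot-v\|^2/(2\kappa h)$. There is a deterministic procedure $\mathrm{Couple}(v,h,\kappa,\sigma)$ that makes $O(\sqrt\kappa\ln(1/\sigma))$ requests and returns $w$ with
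$$\big(\mathbb E\|\nabla F(w)\|^2\big)^{1/2}\le100\,\sigma\|\nabla\phi(q)\|.$$
For any fixed sequence of answers satisfying (3.3) with $\xi=0$, the bound holds without the expectation.

We also use the following observation. Suppose that $\phi$ is convex and differentiable, $F-\phi$ is a quadratic with Hessian $\lambda I$ for some $\lambda\ge0$, and $q$ minimizes $F$. Then $\nabla F(w)=\nabla\phi(w)-\nabla\phi(q)+\lambda(w-q)$, so monotonicity of $\nabla\phi$ gives
$$\|\nabla\phi(w)-\nabla\phi(q)\|\le\|\nabla F(w)\|. \tag{3.4}$$
In Lemma 3.4 it follows that, for $\theta\le1/2$,
$$\|\nabla F(w)\|\le\theta\|\nabla\phi(q)\|\quad\Longrightarrow\quad\|w+\kappa h\nabla\phi(w)-v\|\le2\theta\kappa h\|\nabla\phi(w)\|. \tag{3.5}$$

We can now identify the possible causes of a rejection. Call an attempt at level $j$ *successful* if its point $x$ is a $(\sigma_j/4)$-step of length $h_j$ from $v$.

**Lemma 3.5 (One attempt).**

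(a) Suppose that the estimate $\hat g$ of an attempt at level $j$ is accurate. If the attempt is successful, it is accepted. If it is accepted, $x$ is a $\sigma_j$-step of length $h_j$ from $v$.

(b) Given the past, an attempt at level $0$ is successful with probability at least $1-e^{-8}$.

(c) A completed attempt at level $j\ge1$ is successful if all the estimates returned to it by $\mathrm{Step}_{j-1}$ are accurate.

*Proof.* (a) Put $g=\nabla f(x)$, so that $\|\hat g-g\|\le\sigma_j\|g\|/8$. Success gives
$$\|x+h_j\hat g-v\|\le\tfrac38\sigma_jh_j\|g\|\le\tfrac12\sigma_jh_j\|\hat g\|.$$
Acceptance gives $\|x+h_jg-v\|\le(\frac9{16}+\frac18)\sigma_jh_j\|g\|$.

(b) Apply Lemma 3.4 with $\phi=f$, $g=\nabla f(x)$, $e=0$ and $\xi$ equal to the minibatch noise. By Markov's inequality, the premise of (3.5) holds with $\theta=\sigma_0/8$, except with probability $(800\sigma_*/\sigma_0)^2<e^{-8}$.

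(c) Write $h=h_{j-1}$, $\sigma=\sigma_{j-1}$ and $\phi=f_h$. Suppose that $\mathrm{Step}_{j-1}(v')$ returns $(x',\hat g')$. Put $g=\nabla f(x')$ and $v''=x'+hg$, so that $g=\nabla\phi(v'')$. By (a), $\|v''-v'\|\le\sigma h\|g\|$. Smoothness of $\phi$ gives
$$\|g-\nabla\phi(v')\|\le\sigma\|g\|, \tag{3.6}$$
so $\|g\|$ and $\|\nabla\phi(v')\|$ are within a factor $2$ of each other. Convexity and smoothness at $v''$ give, for all $z$,
$$\phi(z)\ge\phi(v'')+\langle g,z-v''\rangle\ge\phi(v')+\langle g,z-v'\rangle-\tfrac h2\sigma^2\|g\|^2.$$
Hence the answer $\hat g'$ satisfies (3.3) with parameter $2\sigma$, $e=\hat g'-g$ and $\xi=0$. By Lemma 3.4, the conclusion of (3.5) holds with $\theta=200\sigma$.

Now let $x$ come from the last call, $\mathrm{Step}_{j-1}(w)$, and put $g=\nabla f(x)$. Since $h_j=h+\kappa h$,
$$x+h_jg-v=(x+hg-w)+\kappa h\big(g-\nabla\phi(w)\big)+\big(w+\kappa h\nabla\phi(w)-v\big).$$
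By (a), (3.6) and (3.5), this has norm at most $801\sigma h_j\|g\|\le\frac14\sigma_jh_j\|g\|$. □

The theorem follows by counting rejections over the whole run.

*Proof of Theorem 2.3.* Consider the following bad events:

- for some $j$, at least $n_j/(8b)$ of the estimates at level $j$ are inaccurate;
- at least $n_0/4$ of the attempts at level $0$ are unsuccessful.

Level $j$ makes at most $n_j$ estimates, and each is inaccurate with conditional probability at most $e^{-t_j}$. A union bound over subsets shows that the first event has probability at most $2^{n_j}e^{-t_jn_j/(8b)}\le e^{-n_0}$ for each $j$. Likewise, the second has probability at most $2^{n_0}e^{-2n_0}\le e^{-n_0}$. Since $n_0\ge2^m\ell$ and $\ell\ge2$, the total is at most $(m+2)e^{-n_0}\le e^{-\ell}$.

Suppose that no bad event occurs. By Lemma 3.5, an attempt at level $j\ge1$ is rejected only if its own estimate, or one returned to it, is inaccurate. Different attempts at one level use different estimates. The number of rejections at level $j\geq1$ is therefore less than
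$$\frac{n_j}{8b}+\frac{n_{j-1}}{8b}\le\frac{n_j}2.$$
At level $0$ it is less than $n_0/(8b)+n_0/4\le n_0/2$. Since $n_m=1$, there is no rejection at level $m$.

For $j<m$, the procedure $\mathrm{Step}_j$ is called at most $bn_{j+1}=n_j/2$ times. Line 1 is reached only at the start of a call or after a rejection, so it never halts the run.

The single estimate at level $m$ is accurate. Thus the output $x$ is a $\frac12$-step of length $h_m$ from $0$, and $h_m\ge\kappa^m\kappa_0/L\ge R^2/\epsilon$. With $g=\nabla f(x)$, convexity and (2.2) give
$$f(x)-f(x^*)\le\langle g,x-x^*\rangle\le-\frac{h_m}2\|g\|^2+R\|g\|\le\frac{R^2}{2h_m}\le\epsilon.$$

The limits in line 1 bound the cost of every run. Line 2 uses $O(n_0\,m\sqrt{\kappa_0}\,\rho/\sigma_*^2)$ queries in total. The estimates at level $j$ use $O(n_jt_j\rho\kappa/\sigma_0^2)=O(n_0b\kappa\rho/\sigma_0^2)$ queries. The stated budget follows from
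$$n_0\le(Cm)^m\ell,\qquad\sqrt{\kappa_0}\le2+2K/\ell,\qquad b\kappa\le Cm\,\ell^{3/m},\qquad\sigma_*^{-2}\le C^m.\qquad\square$$

### 3.3 Combining the bounds

*Proof of Corollary 2.4.* (a) For the upper bound, take $m=\lceil3/\gamma\rceil$ in Theorem 2.3. Since $N$ is nondecreasing in $\ell$, Theorem 2.1 with $\ell=2$ and $T=\lfloor\rho K/127\rfloor$ gives $N\ge c\rho K$.

To see that $N>\rho\ell/4$, take $f(x)=\frac L2(x\pm R)^2$ on the line. Let the oracle return $\rho f'(x)$ with probability $1/\rho$, and zero otherwise. If $T\le\rho\ell/4$, all answers are zero with probability at least $e^{-2T/\rho}\ge e^{-\ell/2}$. For one of the two signs, the error is then at least $LR^2/2$ with conditional probability at least $1/2$. Finally, $\frac12e^{-\ell/2}>e^{-\ell}$.

(b) Take $T=\lceil\rho Kt\rceil$ with $t=(\ln K/(100\ln\ln K))^2$. For large $K$ we have $K\le T/\rho\le2Kt$, so $\beta\ge1/(18\sqrt t)$ and $(T/\rho)^\beta\ge(\ln K)^5$. The error in Theorem 2.1 is then at least $c\,\epsilon(\ln K)^5/t^2$. This exceeds $\epsilon$ for large $K$, so $N>T$.

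(c) Suppose that $N\le C'\rho(K+\psi(\ell))$ with $C'\ge1$. Take $K=\max\{\ell,\psi(\ell)\}$ and $T=\lceil2C'\rho K\rceil\ge N$. The error in Theorem 2.1 cannot exceed $\epsilon$, which forces $K^\beta=O(1)$. Since $\beta=\Omega(\sqrt{\ell/K})$, we get $K=\Omega(\ell\ln^2K)=\Omega(\ell\ln^2\ell)$. In particular, $K=\psi(\ell)$ for large $\ell$. □

## 4 Future Work

**The exact confidence term.** Each level of Algorithm 1 multiplies the cost, so we use a bounded number of levels to keep the term $O(\rho K)$. We do not know whether this loss is necessary, or whether $\psi(\ell)=\ell\ln^2\ell$ is attainable.

**Bounded noise.** The loss in the exponent has order $\ell/T$ in Remark 2.2 and order $\sqrt{\ell/T}$ in Theorem 2.1 for fixed $\rho$. It would be interesting to know whether bounded noise is in fact easier.

**Finite sums.** Our hard oracle satisfies (2.1), but it is not built from the gradients of convex losses. The lower bound also does not cover algorithms that see function values or reuse a sample at several points. The additive bound may hold in those settings.

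## A Proof of Lemma 3.4

Multiplying $\phi$ and the answers by $h$, we may assume that $h=1$. We first analyze one run of linear coupling. The procedure Couple then applies this run to a sequence of regularized functions.

**One run.** Let $\Psi=\phi+Q$, where $Q$ is a known quadratic with Hessian $\lambda I$ and $1/\kappa\le\lambda\le1$. Then $\Psi$ is $2$-smooth and $\lambda$-strongly convex. Let $p$ be its minimizer, put $\Gamma=\|\nabla\phi(p)\|$, and set $\tau=\sqrt\lambda/4$. Starting from $y_0=z_0$, iterate
$$x=\frac{y_k+\tau z_k}{1+\tau},\qquad y_{k+1}=x-\frac V2,\qquad z_{k+1}=(1-\tau)z_k+\tau x-\frac{2\tau}\lambda V,$$
where $V$ is the answer at $x$ plus $\nabla Q(x)$. Let $\mathbb E_k$ denote expectation given the past, and write $\bar V=\mathbb E_kV$ and $\Delta=\sigma^2\|\nabla\phi(x)\|^2$.

Take $w=x+g-\nabla\phi(x)$ in (3.3). Smoothness of $\phi$ then gives $\|g-\nabla\phi(x)\|^2\le\Delta$. Therefore
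$$\mathbb E_k\|V-\nabla\Psi(x)\|^2\le5\Delta. \tag{A.1}$$
Since $\langle e,w-x\rangle\le\frac\lambda4\|w-x\|^2+\|e\|^2/\lambda$, condition (3.3) also gives, for all $w$,
$$\Psi(w)\ge\Psi(x)+\langle\bar V,w-x\rangle+\tfrac\lambda4\|w-x\|^2-\Delta. \tag{A.2}$$

For the gradient step, smoothness and (A.1) yield
$$\mathbb E_k\Psi(y_{k+1})\le\Psi(x)-\tfrac14\|\nabla\Psi(x)\|^2+\tfrac54\Delta.$$

For the mirror step, put $\bar z=(1-\tau)z_k+\tau x$. The definition of $x$ implies $\tau(p-\bar z)=\tau(p-x)+(1-\tau)(y_k-x)$. We apply (A.2) at $p$ and at $y_k$, use convexity of the squared norm, and bound $\mathbb E_k\|V\|^2\le2\|\nabla\Psi(x)\|^2+10\Delta$. This gives
$$\begin{aligned}\tfrac\lambda4\mathbb E_k\|z_{k+1}-p\|^2&=\tfrac\lambda4\|\bar z-p\|^2+\tau\langle\bar V,p-\bar z\rangle+\tfrac1{16}\mathbb E_k\|V\|^2\\&\le(1-\tau)\tfrac\lambda4\|z_k-p\|^2+\tau\Psi(p)+(1-\tau)\Psi(y_k)-\Psi(x)+\tfrac18\|\nabla\Psi(x)\|^2+\tfrac{13}8\Delta.\end{aligned}$$

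Let $\Phi_k=\Psi(y_k)-\Psi(p)+\frac\lambda4\|z_k-p\|^2$. By (3.4), $\Delta\le2\sigma^2(\|\nabla\Psi(x)\|^2+\Gamma^2)$. Adding the bounds for the two steps gives
$$\mathbb E_k\Phi_{k+1}\le(1-\tau)\Phi_k-\tfrac18\|\nabla\Psi(x)\|^2+3\Delta\le(1-\tau)\Phi_k+6\sigma^2\Gamma^2.$$
Strong convexity gives $\Phi_0\le\frac32(\Psi(y_0)-\Psi(p))$. A *run* performs $k=\lceil\tau^{-1}\ln(9/\sigma^2)\rceil$ iterations and returns $y_k$. It satisfies
$$\mathbb E[\Psi(y_k)-\Psi(p)]\le\frac{\sigma^2}6\big(\Psi(y_0)-\Psi(p)\big)+\frac{24\sigma^2\Gamma^2}{\sqrt\lambda}. \tag{A.3}$$

**Decreasing the regularizer.** Let $F^\lambda=\phi+\frac\lambda2\|\cdot-v\|^2$, so that $F=F^{1/\kappa}$. Put $\Gamma_0=\|\nabla\phi(q)\|$ and $r=\|q-v\|=\kappa\Gamma_0$. The distance from $v$ to the minimizer of $F^\lambda$ is nonincreasing in $\lambda$. For $\lambda\ge1/\kappa$ it is thus at most $r$, and the corresponding $\Gamma$ is at most $\lambda r$.

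Starting from $v$, perform one run on each $F^\lambda$ for $\lambda=1/4,1/16,\dots,1/\kappa$, each time starting from the previous output. We claim that the expected optimality gap for $F^\lambda$ is at most $\lambda r^2$. For $\lambda=1$ and the point $v$, this follows from smoothness. For the induction step, note that
$$F^\lambda\le F^{4\lambda},\qquad\min F^{4\lambda}\le\min F^\lambda+\tfrac32\lambda r^2.$$
So the run on $F^\lambda$ starts with expected gap at most $6\lambda r^2$. By (A.3), it ends with expected gap at most $25\sigma^2\lambda r^2\le\lambda r^2$. In particular, the last output $w_0$ satisfies
$$\mathbb E[F(w_0)-F(q)]\le25\sigma^2\kappa\Gamma_0^2. \tag{A.4}$$

**Increasing the regularizer.** Write $\kappa=4^S$, $\lambda_i=4^i/\kappa$ and $F_0=F$. For $i=1,\dots,S$, let
$$F_i=F_{i-1}+\tfrac32\lambda_{i-1}\|\cdot-w_{i-1}\|^2,$$
and obtain $w_i$ by one run on $F_i$ from $w_{i-1}$. The quadratic part of $F_i$ has Hessian $\lambda_iI$. The procedure Couple returns $w_S$. Each value of $\lambda$ is used at most twice, so the total number of requests is $O(\sqrt\kappa\ln(1/\sigma))$.

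Let $q_i$ minimize $F_i$, and define $\varepsilon_i\ge0$ by $\varepsilon_i^2=\lambda_i\,\mathbb E[F_i(w_i)-F_i(q_i)]$. By (A.4), $\varepsilon_0\le5\sigma\Gamma_0$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

We have $F_i\ge F_{i-1}$, with equality at $w_{i-1}$. Hence the gap of $w_{i-1}$ for $F_i$ is at most its gap for $F_{i-1}$. Strong convexity of $F_i$ now gives
$$\|\nabla F_{i-1}(q_i)\|_{L^2}=3\lambda_{i-1}\|q_i-w_{i-1}\|_{L^2}\le3\varepsilon_{i-1}.$$
Apply (3.4) to $F_{i-1}$ at the point $q_i$, first with the convex part $\phi$ and then with the convex part $F$. Summing over the stages gives
$$\|\nabla\phi(q_i)\|_{L^2}\le\Gamma_0+3\sum_{k<i}\varepsilon_k,\qquad\|\nabla F(q_i)\|_{L^2}\le3\sum_{k<i}\varepsilon_k.$$
Applying (A.3) conditionally at stage $i$, we obtain
$$\varepsilon_i\le\sigma\varepsilon_{i-1}+5\sigma\lambda_i^{1/4}\Big(\Gamma_0+3\sum_{k<i}\varepsilon_k\Big).$$
In particular, $E=\sum_{i=0}^S\varepsilon_i$ is finite. Since $\sum_i\lambda_i^{1/4}\le3.5$,
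$$E\le5\sigma\Gamma_0+\sigma E+18\sigma(\Gamma_0+3E).$$
As $\sigma\le1/200$, this implies $E\le32\sigma\Gamma_0$.

Finally, $F_S$ is $2$-smooth and $\lambda_S=1$, so $\|\nabla F_S(w_S)\|_{L^2}\le2\varepsilon_S$. One more application of (3.4) gives
$$\|\nabla F(w_S)\|_{L^2}\le\|\nabla F(q_S)\|_{L^2}+\|\nabla F_S(w_S)\|_{L^2}\le3E\le100\,\sigma\Gamma_0.$$
For a fixed sequence of answers with $\xi=0$, every inequality above holds without expectations. □
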